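\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Definition}[Theorem]{{\bf Definition}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}

\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}

\begin{document}

\title[Jacobi method for Hermitian $5\times5$ matrices]{Jacobi method for Hermitian $5\times5$ matrices can stagnate for arbitrarily many cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Begovi\'{c} Kova\v{c} and Hari proved that every cyclic Jacobi method reduces the off-norm of real symmetric $4\times4$ matrices at a rate independent of the matrix. The paper determines how far this result extends for Hermitian matrices. We give a cyclic pivot strategy for size $5$ such that, for every $T$ and every $\varepsilon>0$, the inequality $S(A^{[T]})>(1-\varepsilon)S(A)$ holds on a nonempty open set of complex positive definite matrices. Here $S$ is the off-norm and $A^{[T]}$ is the result of $T$ cycles in exact arithmetic, with the usual angles from $[-\pi/4,\pi/4]$. For size $4$ we show that $14$ rotations reduce the off-norm of every Hermitian matrix by a fixed factor under each of the $720$ cyclic strategies, and that $14$ cannot be replaced by $13$, even for real matrices. Thus, all cyclic strategies converge uniformly on Hermitian matrices of size $n$ if and only if $n\leq4$. The question for real matrices of size $5$ is not decided.
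\end{abstract}

\maketitle

\section{Introduction}

This paper gives lower bounds for the number of steps that a cyclic Jacobi method needs to make progress. Its starting point is the theorem of Begovi\'{c} Kova\v{c} and Hari~\cite{BH_4x4}: for real symmetric matrices of size $4$, and for every cyclic pivot strategy, any three consecutive cycles after the first one reduce the off-norm by a fixed factor. We ask whether the number of cycles can be lowered, whether the matrix can be complex, and whether the size can be raised. The first two improvements are possible together. For complex matrices the third one is impossible, however many cycles are allowed.

The convergence theory of cyclic Jacobi methods began with~\cite{FH60} and was developed in~\cite{Han63,HZ68,Naz75,SS89,Mas95}. Reduction by a factor independent of the matrix is known in every size for the generalized serial strategies, for real~\cite{HB_block} and complex~\cite{HB_complex} matrices. For $n=4$ this class misses only the parallel strategies, which were treated for real matrices in~\cite{BH_par}.

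In the opposite direction, it is shown in~\cite[Proposition~5.2, Theorem~5.3]{BH_par} that the reduction within \emph{one} cycle can be arbitrarily small. This is the closest earlier result to ours. There, and here, rotations by nearly $\pi/4$ carry two large elements past the pivots of a parallel strategy. As far as we know, this idea goes back to Hansen~\cite{Han63}. Brodlie and Powell~\cite{BP75} reported a failure of a cyclic method caused by rounding errors. In exact arithmetic the difficulty is that the angles cannot be chosen. They are dictated by the small elements of the matrix, and those elements have to reproduce the right angles in each new cycle.

For a Hermitian matrix $A$ of size $n$, the Jacobi method generates the matrices
\begin{equation}\label{Jacobi}
A^{(k+1)}=U_k^*A^{(k)}U_k,\quad k\geq0,\qquad A^{(0)}=A.
\end{equation}
The rotation $U_k$ acts in the plane given by the \emph{pivot pair} $(i,j)$, $i<j$, where it equals
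$$\begin{bmatrix}c&-s\\ \bar s&c\end{bmatrix},\qquad c=\cos\phi,\quad s=e^{\ii\alpha}\sin\phi,\quad \ii=\sqrt{-1}.$$
As in~\cite{HB_complex}, we take $U_k=I$ if the \emph{pivot element} $a_{ij}^{(k)}$ is zero, and otherwise
$$\alpha=\arg a_{ij}^{(k)},\qquad \tan2\phi=\frac{2|a_{ij}^{(k)}|}{a_{ii}^{(k)}-a_{jj}^{(k)}},\qquad -\frac\pi4\leq\phi\leq\frac\pi4.$$
We call the case $a_{ii}^{(k)}=a_{jj}^{(k)}$ a \emph{tie}. At a tie with a nonzero pivot element, either of the angles $\pm\pi/4$ may be used. For real $A$ this is the method from~\cite{BH_4x4}. The \emph{off-norm} $S(A)=\big(\sum_{p<q}|a_{pq}|^2\big)^{1/2}$ satisfies
\begin{equation}\label{offnorm}
S^2(A^{(k+1)})=S^2(A^{(k)})-|a_{ij}^{(k)}|^2.
\end{equation}
One cycle consists of $N=n(n-1)/2$ steps, and we write $A^{[t]}=A^{(tN)}$. The estimates mentioned above have the form
\begin{equation}\label{uniform}
S(A^{[t+\tau]})\leq\gamma S(A^{[t]}),\quad t\geq t_0,
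\end{equation}
where $\tau$, $t_0$ and $\gamma<1$ do not depend on $A$. In~\cite{BH_4x4} one has $\tau=3$ and $t_0=1$. We prove~\eqref{uniform} for Hermitian matrices of size $4$ with $\tau=2$ and $t_0=1$, although without an explicit value of $\gamma$. Our main result is a cyclic strategy for Hermitian matrices of size $5$ under which~\eqref{uniform} fails for every choice of $\tau$, $t_0$ and $\gamma<1$.

There are four further sections. Section~\ref{sec:strategies} fixes the terminology and states Theorems~\ref{tm:five} and~\ref{tm:four}. Section~\ref{sec:aux} analyzes the strategies for $n=4$ in Subsections~\ref{sec:nonpar} and~\ref{sec:par}, and the new strategy for $n=5$ in Subsection~\ref{sec:five}. The two theorems are proved in Section~\ref{sec:proof}. In Section~\ref{sec:appl} we deduce that, for Hermitian matrices of large size, \eqref{uniform} fails under almost all cyclic strategies.

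\section{Cyclic pivot strategies and uniform convergence}\label{sec:strategies}

We follow the notation of~\cite{BH_4x4}. Let $\mathbf{P}_n=\{(p,q)\mid1\leq p<q\leq n\}$. Each ordering $\mathcal{O}$ of $\mathbf{P}_n$ defines a \emph{cyclic pivot strategy} $I_{\mathcal{O}}$, whose sequence of pivot pairs is $\mathcal{O},\mathcal{O},\mathcal{O},\ldots$

\begin{Definition}
The ordering $\mathcal{O}$ and the strategy $I_{\mathcal{O}}$ are \emph{uniformly convergent} if there are $\tau\geq1$, $t_0\geq0$ and $\gamma<1$ such that~\eqref{uniform} holds under $I_{\mathcal{O}}$ for every Hermitian matrix $A$ of size $n$.
\end{Definition}

In~\cite{BH_4x4} the orderings that have this property for real symmetric matrices are simply called convergent. Our example uses the ordering
\begin{equation}\label{O5}
\mathcal{O}_*=(3,5),(1,2),(1,5),(2,5),(4,5),(3,4),(1,3),(2,4),(1,4),(2,3)
\end{equation}
of $\mathbf{P}_5$.

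\begin{Theorem}\label{tm:five}
Let $T\geq1$ be an integer and let $0<\varepsilon<1$. There is a nonempty open set of complex Hermitian $5\times5$ matrices $A$ for which the Jacobi method under the strategy $I_{\mathcal{O}_*}$ meets no tie during the first $T$ cycles and gives
$$S(A^{[T]})>(1-\varepsilon)S(A).$$
All matrices in this set are positive definite, with spectral condition number less than $4$. In particular, $\mathcal{O}_*$ is not uniformly convergent.
\end{Theorem}

Since the set is open, it contains matrices with simple eigenvalues and with entries in $\mathbb{Q}(\ii)$. The set depends on $T$, so the theorem does not assert that the method diverges on any single matrix.

The second theorem shows that size $5$ is the smallest possible. It also gives the exact length of the longest stagnation for size $4$.

\begin{Theorem}\label{tm:four}
\begin{itemize}
\item[(i)] There is a constant $\gamma<1$ such that, for every Hermitian $4\times4$ matrix $A$ and every cyclic pivot strategy,
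\begin{equation}\label{twelve}
S(A^{(k+12)})\leq\gamma S(A^{(k)}),\quad k\geq2.
\end{equation}
In particular, $S(A^{(14)})\leq\gamma S(A)$, $S(A^{[t+2]})\leq\gamma S(A^{[t]})$ for $t\geq1$, and the matrices $A^{(k)}$ converge to a diagonal matrix.
\item[(ii)] Let $\mathcal{O}=(2,4),(1,4),(2,3),(1,2),(3,4),(1,3)$. For every $0<\varepsilon<1$ there is a real symmetric $4\times4$ matrix $A$ such that, under the strategy $I_{\mathcal{O}}$,
$$S(A^{(13)})>(1-\varepsilon)S(A).$$
\end{itemize}
\end{Theorem}

By part (ii), neither $12$ nor $2$ can be lowered in~\eqref{twelve}. Thus three cycles are needed from an arbitrary initial matrix, while two suffice afterwards. Both proofs are given in Section~\ref{sec:proof}.

\section{Auxiliary results}\label{sec:aux}

The matrices in this section depend on a parameter $\delta\to0^+$, which in proofs by contradiction runs through a sequence. The symbols $O$ and $o$ refer to this limit. We write $f\ll g$ for $f=o(g)$ and $f\sim g$ for $f/g\to1$, also when $f$ and $g$ are complex. All assertions are meant for sufficiently small $\delta$.

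\subsection{One Jacobi step}\label{sec:step}

The step with the pivot pair $(i,j)$ transforms $A$ into $A'$, where $a_{ij}'=0$ and, for $l\notin\{i,j\}$,
\begin{equation}\label{update}
\begin{aligned}
a_{il}'&=ca_{il}+sa_{jl}, &\qquad a_{jl}'&=-\bar sa_{il}+ca_{jl},\\
a_{li}'&=ca_{li}+\bar sa_{lj}, & a_{lj}'&=-sa_{li}+ca_{lj}.
\end{aligned}
\end{equation}
Suppose that $\Delta=a_{ii}-a_{jj}\neq0$. Then $c$ and $s$ are continuous functions of the ratio $\rho=a_{ij}/\Delta$, and
\begin{equation}\label{diag}
a_{ii}'+a_{jj}'=a_{ii}+a_{jj},\qquad a_{ii}'-a_{jj}'=\sgn(\Delta)\sqrt{\Delta^2+4|a_{ij}|^2}.
\end{equation}
If $\rho\neq0$, then $s/\rho$ is a positive real number. For $\rho\to0$ we have
\begin{equation}\label{small}
\frac{s}{\rho}=1-\tfrac32|\rho|^2+O(|\rho|^4),\quad c=1-\tfrac12|\rho|^2+O(|\rho|^4),\quad a_{ii}'-a_{ii}\sim|\rho|^2\Delta,
\end{equation}
and for $|\rho|\to\infty$,
\begin{equation}\label{large}
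c=\cos\Big(\frac\pi4-\beta\Big),\qquad s=\frac{\rho}{|\rho|}\sin\Big(\frac\pi4-\beta\Big),\qquad \beta\sim\frac1{4|\rho|}.
\end{equation}
Two steps with disjoint pivot pairs commute, and both rotations can be computed from the same matrix.

A \emph{normalization} is a composition of maps
$$A\mapsto\kappa A+\sigma I,\qquad A\mapsto\bar A,\qquad A\mapsto D^*AD,$$
where $\kappa\neq0$ and $\sigma$ are real and $D$ is diagonal and unitary. If $D$ differs from $I$ only at certain indices, we say that these indices are \emph{rephased}. Normalizations carry Jacobi steps to Jacobi steps. They preserve ties and quotients of off-norms, so we may apply them at any stage of the process. The same is true of a permutation of the indices, applied to both the matrix and the pivot pairs.

\subsection{Nonparallel strategies for $n=4$}\label{sec:nonpar}

The set $\mathbf{P}_4$ splits into three classes,
\begin{equation}\label{classes}
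\{(1,2),(3,4)\},\qquad\{(1,3),(2,4)\},\qquad\{(1,4),(2,3)\}.
\end{equation}
An ordering is \emph{parallel} if, when it is read cyclically, the two pairs of each class are neighbors. Uniform convergence of the other orderings follows from~\cite{HB_complex} and the classification in~\cite{BH_4x4}. We give a direct proof because we have to count the steps.

\begin{Proposition}\label{tm:nonpar}
There is $\gamma<1$ such that $S(A^{(k+8)})\leq\gamma S(A^{(k)})$, $k\geq0$, for every Hermitian $4\times4$ matrix $A$ and every nonparallel ordering.
\end{Proposition}

\begin{proof}
First we show that some three cyclically consecutive pairs belong to three different classes. Suppose not. Some pair, of class $Y$ say, has no neighbor in $Y$, so both its neighbors lie in one other class $X$. These two pairs exhaust $X$, so their outer neighbors must lie in $Y$. This gives three pairs in $Y$, which is impossible.

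Regard the pairs as edges of the complete graph on four vertices. Three pairs from different classes form a triangle or a star, and the other three then form a star or a triangle, respectively. Hence any eight consecutive steps contain six consecutive steps whose pivot pairs form a triangle followed by a star, or a star followed by a triangle.

If the proposition fails, then by~\eqref{offnorm} there is a sequence of such runs of six steps with initial off-norm $1$ and with all six pivot elements tending to zero. Pass to a subsequence on which the pivot pairs are fixed and the rotations and the off-diagonal parts of the iterates converge. The limits satisfy
$$E_{l+1}=U_l^*E_lU_l,\qquad S(E_l)=1,\qquad 0\leq l\leq5.$$
The cosine of $U_l$ is nonzero, and both $E_l$ and $E_{l+1}$ vanish on the diagonal and at the pivot position of $U_l$. These conditions are preserved when the run is reversed. So we may assume that the triangle comes first and, after a permutation, that it is $(1,2),(1,3),(2,3)$.

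The matrix $E_1$ vanishes at $(1,2)$ and $(1,3)$. By~\eqref{update}, $U_1$ multiplies its $(2,3)$ element by a cosine, and the result is the next pivot element, which is zero. Hence the leading $3\times3$ submatrix of $E_1$ vanishes, and so does that of $E_3$. Permute the indices $1,2,3$ so that the star is $(1,4),(2,4),(3,4)$. By~\eqref{update}, the last three pivot elements are the $(1,4)$, $(2,4)$ and $(3,4)$ elements of $E_3$, multiplied by zero, one and two cosines, respectively. Thus $E_3=0$, a contradiction.
\end{proof}

\subsection{Parallel strategies for $n=4$}\label{sec:par}

Consider Hermitian matrices of the form
\begin{equation}\label{Bform}
B=\begin{bmatrix}d_1&x&p&0\\ \bar x&d_2&0&q\\ \bar p&0&d_3&y\\0&\bar q&\bar y&d_4\end{bmatrix}.
\end{equation}
Let $B'$ result from the steps $(1,2)$ and $(3,4)$, and set $B^+=\Pi^TB'\Pi$, where $\Pi=[e_1,e_3,e_4,-e_2]$ and $e_l$ are the columns of $I$. Then $B^+$ again has the form~\eqref{Bform}. Up to signed permutations, the iteration $B_{m+1}=B_m^+$ is the Jacobi method that takes the classes~\eqref{classes} cyclically in the order listed, two steps at a time.

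\begin{Proposition}\label{tm:par}
There is $\gamma<1$ with the following property. If $A$ has the form~\eqref{Bform} and the ordering lists the classes~\eqref{classes} one after another, in that order, then $S(A^{(11)})\leq\gamma S(A)$.
\end{Proposition}

\begin{proof}
Suppose not. After a normalization, there is a sequence of matrices $B_0$ with $\tr B_0=0$ and $S(B_0)=1$ such that the elements $x_m$, $y_m$ of $B_m$ satisfy
$$P_m:=|x_m|+|y_m|\to0,\quad0\leq m\leq4,\qquad\min\{|x_5|,|y_5|\}\to0.$$

Fix $m$ and write $B_m$ as in~\eqref{Bform}. By rephasing the indices $2$ and $4$, we may assume that the two rotations are real, with angles $\phi_1,\phi_2\in[0,\pi/4]$. Then $x$ and $y$ are real and
\begin{equation}\label{angles}
2x\cos2\phi_1=(d_1-d_2)\sin2\phi_1,\qquad2y\cos2\phi_2=(d_3-d_4)\sin2\phi_2.
\end{equation}
From~\eqref{update} we obtain
\begin{equation}\label{sums}
\begin{aligned}
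b_{13}'+b_{24}'&=(p+q)\cos(\phi_1-\phi_2), &\quad b_{13}'-b_{24}'&=(p-q)\cos(\phi_1+\phi_2),\\
b_{14}'-b_{23}'&=(p+q)\sin(\phi_1-\phi_2), & b_{14}'+b_{23}'&=(q-p)\sin(\phi_1+\phi_2).
\end{aligned}
\end{equation}
Let $\mu_m=\big||p|^2-|q|^2\big|$. Since $|p|^2-|q|^2=\re\big((p+q)\overline{(p-q)}\big)$, it follows that
\begin{equation}\label{mu}
\mu_{m+1}\leq\mu_m|\sin(\phi_1-\phi_2)|,\qquad\big||x_{m+1}|^2-|y_{m+1}|^2\big|\leq\mu_m.
\end{equation}
For $m\leq3$ we have $P_{m+1}\to0$ and $|p|^2+|q|^2\to1$. As $\cos(\phi_1-\phi_2)\geq1/\sqrt2$, the first line of~\eqref{sums} gives
\begin{equation}\label{limits}
p+q\to0,\qquad|p|,|q|\to1/\sqrt2,\qquad\phi_1,\phi_2\to\pi/4.
\end{equation}
Now~\eqref{mu} yields $\mu_4\to0$ and then $P_5\to0$. Hence~\eqref{limits} also holds for $m=4$.

Set $\Delta_m=|d_1-d_2|+|d_3-d_4|$ and $D_m=(d_1^2+\dots+d_4^2)^{1/2}$. Zero pivot elements give zero angles, so~\eqref{angles} and~\eqref{limits} imply
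\begin{equation}\label{Delta}
P_m>0,\qquad\Delta_m\ll P_m,\qquad0\leq m\leq4.
\end{equation}
The quantity $d_1+d_2-d_3-d_4$ is the same for $B_m$ and $B_m'$, so its modulus is at most $\Delta_{m+1}$. The trace is zero and the Frobenius norm is invariant. Therefore
\begin{equation}\label{D}
D_m=O(\Delta_m+\Delta_{m+1}),\qquad D_{m+1}^2=D_m^2+2|x_m|^2+2|y_m|^2.
\end{equation}

We now use the matrices $W_m=B_m^2-\frac14\tr(B_m^2)I$, whose Frobenius norm $\omega$ does not depend on $m$. Their elements are
\begin{equation}\label{W}
\begin{gathered}
w_{12}=(d_1+d_2)x,\qquad w_{13}=(d_1+d_3)p,\qquad w_{14}=xq+yp,\\
w_{34}=(d_3+d_4)y,\qquad w_{24}=(d_2+d_4)q,\qquad w_{23}=xp+yq,\\
|w_{ll}|=\mu_m/2+O(D_m^2+P_m^2),\quad1\leq l\leq4.
\end{gathered}
\end{equation}
We claim that $\Delta_m=O(\omega)$ for $m\leq4$. If $(d_1-d_2)(d_3-d_4)\geq0$, then $\Delta_m=2|d_1+d_3|=O(|w_{13}|)$. Otherwise $xy<0$ by~\eqref{angles}, so
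$$|w_{14}|=|(y-x)p+x(p+q)|\sim P_m/\sqrt2,$$
and the claim follows from~\eqref{Delta}. By~\eqref{Delta} and~\eqref{D}, we conclude that $D_3=O(\omega)$ and $D_3\to0$. Hence
\begin{equation}\label{PD}
P_m=O(\omega),\qquad D_m^2+P_m^2\leq D_3^2=o(\omega),\qquad0\leq m\leq2.
\end{equation}
In particular, $\omega>0$ because $P_0>0$.

The diagonal of $W_0$ shows that $\mu_0=O(\omega)$. So $\mu_1=o(\omega)$ by~\eqref{mu} and~\eqref{limits}. By~\eqref{W} and~\eqref{PD}, the two diagonal $2\times2$ blocks of $W_1$ are $o(\omega)$. The next two rotations preserve the norms of these blocks. After the permutation $\Pi$, this says that the diagonal of $W_2$ and its elements $w_{14}$, $w_{23}$ are $o(\omega)$. Its elements $w_{12}$, $w_{34}$ are $o(\omega)$ by~\eqref{PD}. Finally, its elements $w_{13}$, $w_{24}$ are $O(\Delta_2)=o(P_2)=o(\omega)$. Thus $\omega=\|W_2\|_F=o(\omega)$, a contradiction.
\end{proof}

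For real matrices and twelve steps, Proposition~\ref{tm:par} is~\cite[Theorem~3.4]{BH_par}, where $\gamma=1-10^{-5}$. Next we show that ten steps are not enough. We write a real matrix~\eqref{Bform} of trace zero as
\begin{equation}\label{Breal}
B=\begin{bmatrix}z+u+v&f+e&g+b&0\\f+e&z-u-v&0&g-b\\g+b&0&-z+u-v&f-e\\0&g-b&f-e&-z-u+v\end{bmatrix}.
\end{equation}
Coordinates of this kind are familiar from the quaternion description of $4\times4$ matrices~\cite{Mac95}.

\begin{Proposition}\label{tm:ten}
Let $B_0$ be given by~\eqref{Breal} with
$$g=1,\quad b=\delta^4,\quad e=\delta^9,\quad f=\delta^8,\quad u=0,\quad v=\delta^{20},\quad z=\delta^7.$$
Then the $(1,2)$ and $(3,4)$ elements of $B_0,\ldots,B_4$ are $O(\delta)$.
\end{Proposition}

\begin{proof}
The two rotations applied to~\eqref{Breal} are real, with signed angles given by
$$\tan2\phi_1=\frac{f+e}{u+v},\qquad\tan2\phi_2=\frac{f-e}{u-v}.$$
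Let $\lambda_\pm=\sgn(u\pm v)\sqrt{(u\pm v)^2+(f\pm e)^2}$. The relations~\eqref{sums} hold for angles of any sign. Together with~\eqref{diag}, they give the coordinates of $B^+$:
\begin{gather*}
g^+=g\sin(\phi_1-\phi_2),\qquad e^+=g\cos(\phi_1-\phi_2),\\
b^+=-b\sin(\phi_1+\phi_2),\qquad f^+=b\cos(\phi_1+\phi_2),\\
u^+=\frac{\lambda_+-\lambda_-}2,\qquad v^+=z,\qquad z^+=\frac{\lambda_++\lambda_-}2,\qquad u^+z^+=uv+ef.
\end{gather*}
We need two cases.
\begin{itemize}
\item[(a)] If $e\ll f$ and $u\ll v\ll f$, set $r=|v/f|$. Then $\lambda_+\sim-\lambda_-$ and $|u^+|\sim|f|$.
\item[(b)] If $f\ll e$ and $v\ll u\ll e$, set $r=|u/e|$. Then $\lambda_+\sim\lambda_-$ and $|z^+|\sim|e|$.
\end{itemize}
In both cases the angles have opposite signs and $\pi/4-|\phi_l|\sim r/2$, $l=1,2$. Hence
$$|g^+|\sim|g|,\qquad|e^+|\sim r|g|,\qquad f^+=b(1+o(1)),\qquad b^+=O(r|b|).$$
These rules and the formula for $u^+z^+$ give $|g|\to1$ at each stage, together with the following table. An entry $l$ means that the modulus of the coordinate is $\sim\delta^l$, and $\geq l$ means that it is $O(\delta^l)$.
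$$\begin{array}{c|cccccc|c}
 &b&e&f&u&v&z&\text{case}\\ \hline
B_0&4&9&8&u=0&20&7&\text{(a)}\\
B_1&\geq16&12&4&8&7&9&\text{(a)}\\
B_2&\geq19&3&\geq16&4&9&11&\text{(b)}\\
B_3&\geq20&1&\geq19&10&11&3&\text{(b)}\\
B_4& &9&\geq20& & & &
\end{array}$$
In every row $e$ and $f$ are $O(\delta)$.
\end{proof}

\subsection{One cycle under the strategy $I_{\mathcal{O}_*}$}\label{sec:five}

If the pairs that contain the index $5$ are deleted from~\eqref{O5}, a parallel ordering of $\mathbf{P}_4$ remains. By Proposition~\ref{tm:par}, the leading $4\times4$ submatrix alone can stagnate only briefly. We use the four rotations that involve the index $5$ to renew its small elements in every cycle. Their angles tend to zero, so they hardly affect the two large elements. The cycle maps a certain family of matrices to a family of the same kind whose small elements are much larger, but still tend to zero.

By a \emph{scale} we mean a function $C\delta^l$ with constants $C>0$ and $l>0$.

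\begin{Definition}\label{def:type}
Let $x$, $d$, $\eta$ be scales. A family $A=A(\delta)$ of Hermitian $5\times5$ matrices is of \emph{type} $(x,d,\eta)$ if
\begin{itemize}
\item[(T1)] $a_{14}=a_{23}=a_{55}=0$, $a_{13}=1$, and $a_{24}=1+O(d)$ is real;
\item[(T2)] $a_{11}\sim a_{22}\sim d$ and $a_{33}\sim a_{44}\sim-d$;
\item[(T3)] $a_{12}$, $a_{34}$ and $a_{33}-a_{44}$ are $O(x^2d^3)$;
\item[(T4)] $a_{12}$ is real and nonzero, and $a_{11}-a_{22}\sim4\eta a_{12}$;
\item[(T5)] $a_{35}\sim xd^2$, $a_{25}\sim\ii xd^2$, and $a_{15}$, $a_{45}$ are $O(xd^2)$.
\end{itemize}
\end{Definition}

Every type occurs. With $\sigma=x^2d^3$, an example is
\begin{equation}\label{example}
A=\begin{bmatrix}
d+4\eta\sigma&\sigma&1&0&0\\
\sigma&d&0&1&\ii xd^2\\
1&0&-d&0&xd^2\\
0&1&0&-d&0\\
0&-\ii xd^2&xd^2&0&0
\end{bmatrix}.
\end{equation}

\begin{Proposition}\label{tm:cycle}
Let $x'$, $d'$, $\eta'$ be scales with $d'\ll\eta'$. Define successively
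\begin{equation}\label{scales}
\theta=2x'd'^{\,2},\qquad\eta=\frac{\theta^2\eta'}{2d'},\qquad\psi=4\eta\eta',\qquad x=\theta\psi,\qquad d=\frac{\psi x^2}4.
\end{equation}
Then $x$, $d$, $\eta$ are scales and $d\ll\eta$. If $A$ is of type $(x,d,\eta)$, then the first cycle under $I_{\mathcal{O}_*}$ meets no tie, $S(A^{[1]})\sim S(A)$, and a normalization of $A^{[1]}$ is of type $(x',d',\eta')$.
\end{Proposition}

\begin{proof}
Since $\eta=\theta x'd'\eta'$, all five functions in~\eqref{scales} are scales. Set $h=\theta x=\theta^2\psi$. We shall use the following consequences of~\eqref{scales}:
\begin{gather}
d\ll x^2\ll h\ll\theta^2\ll\eta\ll\theta\ll d',\qquad d\ll\psi\ll\eta,\label{order}\\
\theta d=\frac{x^3}4,\qquad h=8d'\eta^2,\qquad\frac{\theta^2}{4d'}=\frac\eta{2\eta'}=x'^{\,2}d'^{\,3}.\label{ident}
\end{gather}
We follow the ten steps. Throughout, $a_{lm}$ are the elements of the current matrix, $\rho$ is the ratio from Subsection~\ref{sec:step}, and
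$$G=\begin{bmatrix}a_{13}&a_{14}\\a_{23}&a_{24}\end{bmatrix},\qquad\mathbf{a}=(a_{15},a_{25},a_{35},a_{45}).$$
Let $g=1+O(d)$ be the initial value of $a_{24}$.

\medskip\noindent\emph{Step $(3,5)$.}
Here $\rho\sim-xd$. By~\eqref{update} and~\eqref{small}, after the step
$$a_{15}\sim xd,\qquad a_{25}\sim\ii xd^2,\qquad a_{35}=0,\qquad a_{45}=O(xd^2).$$
Also $a_{13}=1+O(d^2)$, while $a_{23}$, $a_{34}$, $a_{33}-a_{44}$ and $a_{55}$ are $O(x^2d^3)$. Rephase the index $5$ so that
$$a_{15}=u>0,\qquad a_{25}=\xi u,\qquad\text{where}\quad u\sim xd,\quad\xi\sim\ii d.$$

\medskip\noindent\emph{Step $(1,2)$.}
By (T4), $\rho$ is real and $\rho\sim1/(4\eta)$. So the rotation is real, with
$$c_0=\cos(\pi/4-\beta_0),\qquad s_0=\sin(\pi/4-\beta_0),\qquad\beta_0\sim\eta.$$
After the step we have $a_{12}=0$, $a_{11}-a_{22}=O(x^2d^3)$ and
\begin{equation}\label{after2}
a_{15}=u(c_0+s_0\xi),\quad a_{25}=u(-s_0+c_0\xi),\quad
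G=\begin{bmatrix}c_0+O(d^2)&gs_0\\-s_0+O(d^2)&gc_0\end{bmatrix}.
\end{equation}

\medskip\noindent\emph{Steps $(1,5)$ and $(2,5)$.}
We attach the subscripts $1$ and $2$ to the quantities $\Delta$, $\rho$, $c$, $s$ of these two steps. For the moment $a_{lm}$ are the elements before both steps. We have $\Delta_1\sim d$ and $|\rho_1|^2\sim x^2/2$. Since $a_{12}=0$, the first step multiplies $a_{25}$ by $c_1$. By~\eqref{small}, it lowers $a_{55}$ by an amount $\sim x^2d/2$. Hence
$$\Delta_2=\Delta_1\big(1+\tfrac12x^2+o(x^2)\big),\qquad\rho_2=c_1a_{25}/\Delta_2,\qquad|\rho_2|^2\sim x^2/2.$$
Write $c_2s_1=m_1a_{15}$ and $s_2=m_2a_{25}$. Then $m_1$ and $m_2$ are real, and by~\eqref{small} both $m_1\Delta_1$ and $m_2\Delta_2$ have the form $1-x^2+o(x^2)$. Therefore
$$m_1\sim m_2\sim\frac1d,\qquad m_1-m_2\sim\frac{x^2}{2d}.$$
For $l=3,4$, the two steps replace $a_{l5}$ by
$$c_1c_2a_{l5}-m_1a_{15}a_{l1}-m_2a_{25}a_{l2}.$$
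Inserting~\eqref{after2}, we find the new elements
\begin{align*}
a_{35}&=-u(m_1c_0^2+m_2s_0^2)\big(1+O(d)\big),\\
a_{45}&=-gu(m_1-m_2)c_0s_0-gu\xi(m_1s_0^2+m_2c_0^2)+O(xd^2).
\end{align*}
The first term of $a_{45}$ is real and $\sim-x^3/4$. The second one is $\sim-\ii xd$. Since $4d/x^2=\psi\to0$, we obtain
\begin{equation}\label{after4}
a_{35}\sim-x,\quad\arg(-a_{35})=O(d),\qquad a_{45}\sim-\theta d,\quad\arg(-a_{45})\sim\psi.
\end{equation}
By~\eqref{update} and~\eqref{small}, we also have $a_{25}=0$, the elements $a_{12}$, $a_{15}$, $a_{55}$ are $O(x^2d)$, $a_{11}\sim a_{22}\sim d$, and
$$G=R+O(x^2),\qquad R=\begin{bmatrix}c_0&s_0\\-s_0&c_0\end{bmatrix}.$$

\medskip\noindent\emph{Step $(4,5)$.}
Now $\Delta\sim-d$, so~\eqref{after4} gives $s\sim\theta$ and $\arg s\sim\psi$. Denote the cosine by $c_3$, so that $1-c_3^2\sim\theta^2$. The new $(3,4)$ element is $\bar sa_{35}+O(x^2d^3)$, and $a_{44}$ is lowered by an amount $\sim\theta^2d$. By~\eqref{order}, after the step
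\begin{equation}\label{after5}
a_{34}\sim-h,\qquad\tilde\psi:=-\arg(-a_{34})\sim\psi,\qquad a_{33}-a_{44}\sim\theta^2d.
\end{equation}
Moreover, all diagonal elements are $O(d)$, $G=R\diag(1,c_3)+O(x^2)$, and
\begin{equation}\label{col5}
\mathbf{a}=-\frac\theta{\sqrt2}(1,1,0,0)+o(\theta).
\end{equation}

\medskip\noindent\emph{Step $(3,4)$.}
By~\eqref{after5}, $|\rho|\sim4/x^2$ and $\rho/|\rho|=-e^{-\ii\tilde\psi}$. The step preserves~\eqref{col5}. Since $d\ll h$, the relation~\eqref{diag} gives
\begin{equation}\label{diag6}
a_{33}\sim h,\qquad a_{44}\sim-h.
\end{equation}
Set $z=c_3e^{\ii\tilde\psi}$, $\zeta=(1-z)/(1+z)$ and $t=\tan\beta_0\sim\eta$. By~\eqref{large}, the new block $G$ satisfies
\begin{align*}
G\diag(1,e^{\ii\tilde\psi})&=\frac1{\sqrt2}R\begin{bmatrix}1&1\\-z&z\end{bmatrix}+O(x^2)\\
&=\frac{(1+z)\cos\beta_0}2\begin{bmatrix}t+\zeta&1+t\zeta\\-1+t\zeta&t-\zeta\end{bmatrix}+O(x^2).
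\end{align*}
The scalar factor in the last line tends to $1$. From $\zeta=(1-|z|^2-2\ii\im z)/|1+z|^2$ we get
$$\re\zeta\sim\theta^2/4,\qquad\im\zeta\sim-\psi/2,\qquad\im(\zeta^2)\sim-h/4,\qquad\zeta\ll\eta.$$
Rephase the indices $3$ and $4$, by factors that tend to $1$, so that $P=a_{13}$ and $Q=a_{24}$ become positive. Since $|t+\zeta|^2-|t-\zeta|^2=4t\re\zeta$ and $x^2\ll\theta^2$, we have
\begin{equation}\label{PQ}
P\sim Q\sim\eta,\qquad P-Q\sim\theta^2/2.
\end{equation}
Set $p=a_{14}$ and $q=-a_{32}$. Both tend to $1$. As $|1+t\zeta|^2-|1-t\zeta|^2=4t\re\zeta$ and $x^2=\theta^2\psi^2$, we have $|p|-|q|=O(\eta\theta^2)$. The product $-a_{13}a_{24}\overline{a_{14}a_{23}}=PQq\bar p$ is not changed by rephasing. Therefore
$$\arg(q\bar p)=\arg(t^2-\zeta^2)-\arg(1-t^2\zeta^2)+O(x^2/\eta).$$
The first term is $\sim h/(4\eta^2)=2d'$, and the other two are $o(h/\eta^2)$. Rephase the indices $2$ and $4$ by a common factor that tends to $1$, so that $\arg p=-\arg q$. Then there are real $\tilde g\to1$ and $\tilde d\sim d'$ such that
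\begin{equation}\label{pq}
\frac{p+q}2=\tilde g+O(\eta\theta^2),\qquad\frac{p-q}2=-\ii\tilde d+O(\eta\theta^2).
\end{equation}
The relations~\eqref{col5}--\eqref{PQ} remain valid, $a_{34}=0$, and $a_{12}=O(x^2d)$.

\medskip\noindent\emph{Steps $(1,3)$ and $(2,4)$.}
By~\eqref{diag6} and~\eqref{PQ}, the two ratios are real, with $\rho\sim-\eta/h$ and $\rho\sim\eta/h$, respectively. So the rotations are real, and their angles differ from $-\pi/4$ and $\pi/4$ by $O(h/\eta)=O(d'\eta)$. Using~\eqref{pq}, after these steps we have
\begin{equation}\label{after8}
\begin{aligned}
\begin{bmatrix}a_{12}&a_{14}\\a_{32}&a_{34}\end{bmatrix}
&=\frac12\begin{bmatrix}1&-1\\1&1\end{bmatrix}\begin{bmatrix}0&p\\-q&0\end{bmatrix}\begin{bmatrix}1&-1\\1&1\end{bmatrix}+O(d'\eta)\\
&=\begin{bmatrix}\tilde g&-\ii\tilde d\\-\ii\tilde d&\tilde g\end{bmatrix}+O(d'\eta).
\end{aligned}
\end{equation}
Also $a_{13}=a_{24}=0$, and~\eqref{diag}, \eqref{col5} give
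\begin{equation}\label{diag8}
(a_{11},a_{22},a_{33},a_{44})=(-P,Q,P,-Q)+O(h),\qquad\mathbf{a}=-\frac\theta2(1,1,1,-1)+o(\theta).
\end{equation}

\medskip\noindent\emph{Steps $(1,4)$ and $(2,3)$.}
By~\eqref{PQ} and~\eqref{diag8}, in both steps $\Delta\sim-\theta^2/2$. By~\eqref{after8}, the two values of $\rho/|\rho|$ are $\ii+O(\eta)$ and $-\ii+O(\eta)$, respectively, and in both steps $|\rho|\sim2d'/\theta^2\to\infty$. Let $\chi$ be the sum of the two values of $\beta$ in~\eqref{large}. Then $\chi\sim\theta^2/(4d')=\eta/(2\eta')$, so $\eta\ll\chi$.

Before these steps, the block in the rows $1,4$ and the columns $2,3$ equals $\tilde gI+O(d'\eta)$. It is multiplied on each side by a unitary matrix of the form
$$\begin{bmatrix}\cos(\pi/4-\beta)&\ii\sin(\pi/4-\beta)\\ \ii\sin(\pi/4-\beta)&\cos(\pi/4-\beta)\end{bmatrix}+O(\eta).$$
Hence, at the end of the cycle,
$$\begin{bmatrix}a_{12}&a_{13}\\a_{42}&a_{43}\end{bmatrix}=\tilde g\begin{bmatrix}\sin\chi&\ii\cos\chi\\ \ii\cos\chi&\sin\chi\end{bmatrix}+O(\eta).$$
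This block is within $O(d'\eta)$ of $\tilde g$ times a unitary matrix, and the off-diagonal elements of a unitary $2\times2$ matrix have equal moduli. Thus
\begin{equation}\label{final1}
a_{12}\sim a_{34}\sim\frac\eta{2\eta'},\qquad a_{13}\to\ii,\qquad a_{24}\to-\ii,\qquad|a_{13}|-|a_{24}|=O(d'\eta).
\end{equation}
Next, $a_{14}=a_{23}=0$ and $a_{55}=O(d)$. From~\eqref{diag}, \eqref{after8} and~\eqref{diag8}, using $\theta^2\ll\eta$, we obtain
\begin{equation}\label{final2}
(a_{11},a_{22},a_{33},a_{44})=\tilde d\,(-1,-1,1,1)+\eta\,(-1,1,1,-1)+o(\eta).
\end{equation}
Finally, \eqref{update} and~\eqref{diag8} give
\begin{equation}\label{final3}
\mathbf{a}=-\frac\theta2e^{-\ii\pi/4}(1,1,1,-1)+o(\theta).
\end{equation}

\medskip\noindent\emph{Conclusion.}
In each of the ten steps $\Delta$ was nonzero and the pivot element was $O(d')$. As $S(A)\to\sqrt2$, the relation~\eqref{offnorm} gives $S(A^{[1]})\sim S(A)$.

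Let $H$ be the matrix described by~\eqref{final1}--\eqref{final3}, and set
$$\tilde A=-\frac1{|a_{13}|}D^*(H-a_{55}I)D,\qquad D=\diag(1,\omega_2,\omega_3,\omega_4,\ii e^{\ii\pi/4}).$$
Here $\omega_2$, $\omega_3$, $\omega_4$ are the numbers of modulus one that make $\tilde a_{12}$, $\tilde a_{13}$ and $\tilde a_{24}$ positive. By~\eqref{final1}, they tend to $-1$, $\ii$, $\ii$. By~\eqref{ident}, \eqref{final1} and~\eqref{final2}, the family $\tilde A$ satisfies (T1)--(T3) for the scales $(x',d',\eta')$. It satisfies (T4) because
$$\tilde a_{11}-\tilde a_{22}\sim2\eta\sim4\eta'\tilde a_{12}.$$
By~\eqref{final3}, $\tilde a_{35}\sim\theta/2=x'd'^{\,2}$, $\tilde a_{25}\sim-\ii\theta/2$, and $\tilde a_{15}$, $\tilde a_{45}$ are $O(\theta)$. Hence the complex conjugate of $\tilde A$ is of type $(x',d',\eta')$.
\end{proof}

\section{Proofs of Theorems~\ref{tm:five} and~\ref{tm:four}}\label{sec:proof}

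\begin{proof}[Proof of Theorem~\ref{tm:five}]
We choose the scales backwards in time. Set $(x_T,d_T,\eta_T)=(\delta,\delta^2,\delta)$. For $t=T-1,\ldots,0$, let $(x_t,d_t,\eta_t)$ be obtained from $(x_{t+1},d_{t+1},\eta_{t+1})$ by~\eqref{scales}. By Proposition~\ref{tm:cycle}, all these functions are scales and $d_t\ll\eta_t$ for every $t$.

Let $A(\delta)$ be the matrix~\eqref{example} with the scales $(x_0,d_0,\eta_0)$, and apply Proposition~\ref{tm:cycle} $T$ times. For each $t\leq T$, a normalization of $A(\delta)^{[t]}$ is of type $(x_t,d_t,\eta_t)$. For small $\delta$ the first $T$ cycles meet no tie, and
$$\frac{S(A(\delta)^{[T]})}{S(A(\delta))}=\prod_{t=0}^{T-1}\frac{S(A(\delta)^{[t+1]})}{S(A(\delta)^{[t]})}\to1.$$
The same holds for $A(\delta)+2I$, whose eigenvalues tend to $1,1,2,3,3$. For a sufficiently small fixed $\delta$, this matrix has all the stated properties. A Jacobi step is continuous at every matrix where it meets no tie, so these properties hold in a neighborhood as well.

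If~\eqref{uniform} held with some $\tau$, $t_0$ and $0<\gamma<1$, then we would have $S(A^{[t_0+\tau]})\leq\gamma S(A)$ for all $A$. This contradicts the case $T=t_0+\tau$, $\varepsilon=1-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:four}]
(i) For nonparallel orderings, \eqref{twelve} follows from Proposition~\ref{tm:nonpar}. Let the ordering be parallel and let $k\geq2$. For one of the values $l\in\{k,k+1\}$, the last two steps that lead to $A^{(l)}$ use the two pairs of one class. Permutations of the indices induce all permutations of the classes~\eqref{classes}. Hence, after a permutation, Proposition~\ref{tm:par} applies to $A^{(l)}$, and
$$S(A^{(k+12)})\leq S(A^{(l+11)})\leq\gamma S(A^{(l)})\leq\gamma S(A^{(k)}).$$
We take the larger of the two constants. In one step a diagonal element changes by at most $S(A^{(k)})$. By~\eqref{twelve} these numbers have a finite sum, so the matrices $A^{(k)}$ converge to a diagonal matrix.

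(ii) Take $B_0$ from Proposition~\ref{tm:ten}. Let $V$ be the product of the real rotations in the planes $(1,4)$ and $(2,3)$, both with the angle $\phi$, and set $A=VB_0V^T$. Then
$$a_{24}=\cos2\phi-\delta^4+\delta^9\sin2\phi.$$
This is positive for $\phi=0$ and negative for $\phi=\pi/4$. Choose $\phi\in(0,\pi/4)$ such that $a_{24}=0$. The first step then leaves $A$ unchanged.

The pivot submatrices of $B_0$ at $(1,4)$ and $(2,3)$ are diagonal, and in each of them the diagonal elements differ by $2\delta^7$. Hence the next two steps have the angle $\phi$ and the pivot element $\delta^7\sin2\phi$, and $A^{(3)}=B_0$. By Proposition~\ref{tm:ten}, the following ten pivot elements are $O(\delta)$. Since $S(A)\to\sqrt2$, the relation~\eqref{offnorm} gives $S(A^{(13)})\sim S(A)$.
\end{proof}

\begin{Remark}
The proof of Theorem~\ref{tm:five} needs complex entries. The imaginary element $a_{25}$ produces the phase $\psi$ in~\eqref{after4}, and that phase produces the imaginary pivot elements in~\eqref{after8}. We do not know whether~\eqref{uniform} holds for all cyclic strategies on real symmetric matrices of size $5$.
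\end{Remark}

\begin{Remark}
By~\eqref{scales}, each additional cycle multiplies the vector of the exponents of $(x,d,\eta)$ by the matrix
$$\begin{bmatrix}3&5&2\\8&13&6\\2&3&1\end{bmatrix},$$
whose spectral radius is about $17.4$. The example therefore limits what can be proved about the exact method. It does not predict a long stagnation in floating-point arithmetic of fixed precision.
\end{Remark}

\section{An application to matrices of arbitrary size}\label{sec:appl}

The ordering $\mathcal{O}_*$ is an obstruction wherever it occurs inside a larger ordering. We say that an ordering $\mathcal{O}$ of $\mathbf{P}_n$ \emph{contains} $\mathcal{O}_*$ if there are indices $l_1<\dots<l_5$ such that the ten pairs $(l_p,l_q)$ appear in $\mathcal{O}$ in the same order as the pairs $(p,q)$ in $\mathcal{O}_*$. They need not be adjacent.

\begin{Corollary}\label{cor:all}
Consider the Jacobi method for complex Hermitian matrices of size $n\geq2$.
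\begin{itemize}
\item[(i)] No ordering that contains $\mathcal{O}_*$ is uniformly convergent.
\item[(ii)] All cyclic pivot strategies are uniformly convergent if and only if $n\leq4$.
\item[(iii)] For $n\geq5$, the proportion of uniformly convergent orderings among all orderings of $\mathbf{P}_n$ is at most $(1-1/10!)^{n(n-1)/200}$.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Take the identity matrix of size $n$ and replace its principal submatrix at $l_1,\ldots,l_5$ by a matrix from Theorem~\ref{tm:five}. All pivot elements outside this submatrix remain zero. So each cycle under $I_{\mathcal{O}}$ performs one cycle under $I_{\mathcal{O}_*}$ on the submatrix and changes nothing else.

(ii) For $n=2$ one step diagonalizes the matrix. For $n=3$ the pivot pairs of a cycle form a triangle, and the argument for a triangle in the proof of Proposition~\ref{tm:nonpar} gives $S(A^{[1]})\leq\gamma S(A)$. The case $n=4$ is Theorem~\ref{tm:four}(i). The case $n\geq5$ follows from (i).

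(iii) Choose a maximal family of $5$-element subsets of $\{1,\ldots,n\}$, no two of which have a pair of elements in common. Each member shares a pair with at most $10\binom{n-2}3$ subsets of size $5$. By maximality, the number of members is at least
$$\binom n5\Big/\Big(10\binom{n-2}3\Big)=\frac{n(n-1)}{200}.$$
A uniformly random ordering of $\mathbf{P}_n$ induces independent uniformly random orderings on disjoint sets of pairs. Each member of the family therefore gives a copy of $\mathcal{O}_*$ with probability $1/10!$, independently of the others. Now apply (i).
\end{proof}

The matrices in Theorem~\ref{tm:five} are positive definite, so they can be written as $A=F^*F$ with a square matrix $F$ of condition number less than $2$. The one-sided Jacobi method for the singular value decomposition of $F$, with the same pivot strategy and choice of angles, performs the process~\eqref{Jacobi} on $F^*F$. Hence it, too, can stagnate for any prescribed number of cycles on a well-conditioned complex matrix with five columns.

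\end{document}
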